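\documentclass{ifacconf}
\usepackage{amsmath,amssymb,mathtools,bm}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\begin{frontmatter}

\title{Gaussian Signaling Thresholds from Conservation of Area}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the theorem of Munif, Varma and Lasaulce that determines the threshold for informative Stackelberg signaling, and the equilibrium power, when a scalar Gaussian source is sent over a Gaussian channel at a positive power price. An arbitrary encoder and decoder act on the source--noise plane as two shears. Shears preserve area, and no set has more Gaussian mass than the centered disc of the same area. These two facts replace entropy, data processing and channel capacity. In higher dimensions they give the exact power price below which silence ceases to be optimal, for any sensitivity matrix and positive definite covariances. We also derive the spectral characterization of the noiseless game from one sum-of-squares identity, streamlining known arguments.
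\end{abstract}

\begin{keyword}
Signaling games, Bayesian persuasion, Gaussian channel, Volume-preserving maps.
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}
A sensor that reports to an estimator with different goals must decide how much to disclose. This question was studied without commitment by \citet{crawford1982} and with commitment by \citet{kamenica2011}. \citet{munif2026} consider a Gaussian version with commitment, in which the sender wants the estimate to follow a linear image of the state. For a noiseless channel, they show that disclosure is governed by the negative eigenvalues of a mismatch matrix (their Theorem~10). For a scalar noisy channel with a price on power, they find exactly when the sender communicates and how much power it spends (their Theorem~12). The first result specializes earlier work on persuasion. The second goes beyond that work and is our main subject.

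The difficulty in the noisy theorem is to show that no nonlinear encoder outperforms a linear encoder of equal power. This fact is classical \citep{goblick1965}, and the proofs known to us are information-theoretic. The standard one bounds mutual information from below by the maximum-entropy property of the Gaussian law, and from above by data processing and the capacity formula. This is the route of \citet[Thm~4.5]{saritas2017} for additive bias and of \citet{munif2026}, whose vector bound also uses water-filling and Hadamard's inequality.

We replace that chain by a comparison of two sets of equal volume. The comparison itself is the bathtub principle \citep[Thm~1.14]{lieb2001}, and its use to bound mean energy under volume-preserving maps is familiar in physics \citep{gardner1963}. Related views of source--channel converses are the thermodynamic one of \citet{merhav2010} and the hypothesis-testing one of \citet{kostina2013}. The step we have not found in the literature is to treat the encoder and decoder together as one volume-preserving map.

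The noiseless solution is due to \citet{tamura2018}, who uses a semidefinite program. \citet[Lemma~3]{massicot2022} describe all solutions of that program, including the one of least rank, and \citet[proof of Thm~1]{kazikli2022} split the cost of a privacy game along Tamura's coordinates. We use the same coordinates and the same splitting.

This paper contributes the following.
\begin{enumerate}
\item We prove the scalar noisy theorem in full, over all Borel policies (Theorem~\ref{thm:scalar}). The converse needs only Fubini's theorem, the fact that the Gaussian density decreases with the radius, and the arithmetic--geometric mean (AM--GM) inequality for two numbers.
\item We prove the noiseless theorem, with its optimal encoder and its uniqueness claim, from one identity (Theorem~\ref{thm:noiseless}). No semidefinite program or pseudoinverse appears. This part shortens known arguments and is not a new method.
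\item The volume argument recovers the vector results of \citet{munif2026}. For positive definite noise and a positive power price, it also decides exactly when silence is an equilibrium, for every sensitivity matrix (Theorem~\ref{thm:vector}).
\end{enumerate}
None of the works cited above is needed in the proofs.

\textbf{Notation.} Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $|M|$ and $\tr(M)$ are the determinant and trace of a matrix $M$. We write $I$ and $O$ for identity and zero matrices, and $M\succ O$ when $M$ is positive definite. Volume means Lebesgue measure. Equalities between random variables, and uniqueness of policies, hold almost surely.

\section{Problem Formulation}
\label{sec:problem}
\subsection{System Model}
We use the model of \citet{munif2026}. The source $\bm m\sim\N(\bm 0,\Sigma_m)$, with $\Sigma_m\succ O$, and the noise $\bm w\sim\N(\bm 0,\Sigma_w)$ are independent vectors in $\mathbb R^n$. The signal, observation and estimate are
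\[
\bm x=\gamma^{\mathrm e}(\bm m),\qquad \bm y=\bm x+\bm w,\qquad \bm u=\gamma^{\mathrm d}(\bm y),
\]
where the encoder $\gamma^{\mathrm e}$ and the decoder $\gamma^{\mathrm d}$ are arbitrary Borel maps from $\mathbb R^n$ to itself.

\subsection{Objective Functions}
Fix $A\in\mathbb R^{n\times n}$, $\bm b\in\mathbb R^n$ and $\rho\ge0$, and let $P=\E\|\bm x\|^2$. The decoder and the encoder minimize, respectively,
\[
D=\E\|\bm m-\bm u\|^2,\qquad J=\E\|A\bm m-\bm b-\bm u\|^2+\rho P.
\]
If $\rho=0$, the power term is absent. If $\rho>0$, encoders with $P=\infty$ have infinite cost and are discarded. For $n=1$ we write $a,\sigma_m^2,\sigma_w^2$ in place of $A,\Sigma_m,\Sigma_w$.

\subsection{Stackelberg Equilibrium}
The encoder commits first. Since conditional expectation is an orthogonal projection in $L^2$, the decoder's best response is $\bm u=\E[\bm m\mid\bm y]$. We assume this response throughout and put $\Sigma_u=\E[\bm u\bm u^\top]$.

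\begin{defn}
A \emph{Stackelberg equilibrium} (SE) is an encoder that minimizes $J$ under this response. It is \emph{informative} if $\bm x$ and $\bm m$ are dependent, \emph{non-informative} if $\bm u=\bm 0$, and \emph{fully revealing} if $\bm u=\bm m$. We call the encoder $\bm x=\bm 0$ \emph{silence}.
\end{defn}

A signal independent of $\bm m$ gives $\bm u=\bm 0$, so an SE with $\Sigma_u\ne O$ is informative.

Conditioning on $\bm y$ gives $\E\bm u=\bm 0$ and $\E[\bm u^\top A\bm m]=\E[\bm u^\top A\bm u]$. Expanding the square in $J$, we obtain
\begin{equation}
J=J_0+\E[\bm u^\top V\bm u]+\rho P,
\label{eq:cost}
\end{equation}
where $V=I-A-A^\top$ and $J_0=\E\|A\bm m-\bm b\|^2$ is the cost of silence.

\section{Noiseless Case: Bayesian Persuasion}
\label{sec:noiseless}
In this section $\Sigma_w=O$ and $\rho=0$.

\subsection{Scalar Case}
Here $J=J_0+(1-2a)\E[u^2]$ and $0\le\E[u^2]=\sigma_m^2-D$. The choices $x=0$ and $x=m$ give $u=0$ and $u=m$. Hence the equilibria are exactly the encoders with $u=m$ if $a>1/2$, those with $u=0$ if $a<1/2$, and all encoders if $a=1/2$. This is Theorem~6 of \citet{munif2026}.

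\subsection{Multidimensional Case}
Let $\beta_1\le\dots\le\beta_n$ be the eigenvalues of $B=\Sigma_m^{1/2}V\Sigma_m^{1/2}$, and let $k$ of them be negative. Let $Q=[\bm q_1\cdots\bm q_n]$ hold corresponding orthonormal eigenvectors, and set
\[
\bm z=Q^\top\Sigma_m^{-1/2}\bm m,\qquad \bm v=Q^\top\Sigma_m^{-1/2}\bm u.
\]
For any channel, $\bm z\sim\N(\bm 0,I)$ and $\bm v=\E[\bm z\mid\bm y]$, and
\begin{equation}
\bm u^\top V\bm u=\sum_i\beta_iv_i^2,\quad \E[v_i^2]=1-\E[(z_i-v_i)^2].
\label{eq:coord}
\end{equation}
The next statement contains Theorem~10 and Proposition~11 of \citet{munif2026}.

\begin{thm}[Spectral characterization]
\label{thm:noiseless}
Let $\Sigma_w=O$ and $\rho=0$, and put $\bm v^*=(z_1,\dots,z_k,0,\dots,0)^\top$. The linear encoder $\bm x=\bm v^*$ is an SE. The least rank of $\Sigma_u$ over all SE is $k$. Every SE of that rank, including this one, has $\bm v=\bm v^*$ and
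\begin{equation}
\Sigma_u=\Sigma_m^{1/2}\Big(\sum_{i\le k}\bm q_i\bm q_i^\top\Big)\Sigma_m^{1/2}.
\label{eq:Sigma}
\end{equation}
Such an SE is non-informative if $k=0$, fully revealing if $k=n$, and partially revealing (that is, neither) otherwise.
\end{thm}

\begin{pf}
By \eqref{eq:cost} and \eqref{eq:coord}, every encoder satisfies
\[
J=J_0+\sum_{i\le k}\beta_i+\sum_{i=1}^n|\beta_i|\,\E[(v_i-v_i^*)^2].
\]
The $z_i$ are independent and centered, so sending $\bm x=\bm v^*$ gives $\bm v=\bm v^*$ and makes the last sum vanish. This encoder is therefore an SE, and every SE has $v_i=z_i$ for $i\le k$.

In any SE, for $i\le k<j$, conditioning on $\bm y$ gives $\E[v_iv_j]=\E[v_iz_j]=\E[z_iz_j]=0$. Thus $\E[\bm v\bm v^\top]=\diag(I_k,C)$ for some block $C$. Its rank is at least $k$, with equality exactly when $C=O$, that is, when $\bm v=\bm v^*$. The remaining claims follow from $\bm u=\Sigma_m^{1/2}Q\bm v$.
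\hfill$\qed$
\end{pf}

\section{Noisy Case: Signaling Game}
\label{sec:noisy}
Now let $\Sigma_w\succ O$ and $\rho>0$. A Borel map $T:\mathbb R^N\to\mathbb R^N$ \emph{preserves volume} if $T^{-1}(K)$ and $K$ have the same volume for every Borel set $K$. For any Borel $f$, the \emph{shear} $(\bm p,\bm q)\mapsto(\bm p,\bm q+f(\bm p))$ preserves volume by Fubini's theorem, because it translates each slice on which $\bm p$ is fixed.

\begin{lem}[Ball comparison]
\label{lem:ball}
If $T:\mathbb R^N\to\mathbb R^N$ preserves volume and $\bm\xi\sim\N(\bm 0,I_N)$, then $\E\|T(\bm\xi)\|^2\ge N$.
\end{lem}

\begin{pf}
For $r>0$, let $K=\{\bm p:\|\bm p\|^2\le r\}$ and $K'=T^{-1}(K)$. The sets $K\setminus K'$ and $K'\setminus K$ have equal volume, and the Gaussian density is larger at every point of the first than at any point of the second. Hence $\Pr(\bm\xi\in K')\le\Pr(\bm\xi\in K)$, that is,
\[
\Pr(\|T(\bm\xi)\|^2>r)\ge\Pr(\|\bm\xi\|^2>r).
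\]
Integrating over $r>0$ proves the claim.
\hfill$\qed$
\end{pf}

\subsection{Scalar Case}
The following is Theorem~12 of \citet{munif2026}.

\begin{thm}[Threshold and optimal power]
\label{thm:scalar}
Let $n=1$, $\sigma_w^2>0$ and $\rho>0$.
\begin{enumerate}
\item If $\rho\ge(2a-1)\sigma_m^2/\sigma_w^2$, and in particular if $a\le1/2$, silence is the unique SE.
\item If $\rho<(2a-1)\sigma_m^2/\sigma_w^2$, a linear SE exists, and every SE is informative and has power
\[
P^*=\sigma_w\sqrt{\frac{(2a-1)\sigma_m^2}{\rho}}-\sigma_w^2.
\]
\end{enumerate}
\end{thm}

\begin{pf}
\emph{Step 1: Normalization.} Put $z=m/\sigma_m$, $v=u/\sigma_m$, $\bar w=w/\sigma_w$ and $\bar y=y/\sigma_w$, and let
\[
d=\E[(z-v)^2]\le1,\qquad s=\E[\bar y^2]=1+P/\sigma_w^2.
\]
With $\theta=(2a-1)\sigma_m^2/(\rho\sigma_w^2)$ and $\E[v^2]=1-d$, formula \eqref{eq:cost} becomes
\begin{equation}
\frac{J-J_0}{\rho\sigma_w^2}=s-1-\theta(1-d).
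\label{eq:scalarcost}
\end{equation}

\emph{Step 2: Two shears.} We have $\bar y=\bar w+f(z)$ and $v=g(\bar y)$, where $f$ and $g$ are the rescaled policies. For $t>0$, consider the maps of the plane
\begin{equation}
(z,\bar w)\mapsto(z,\bar y)\mapsto(z-v,\bar y)\mapsto\big(t(z-v),\,\bar y/t\big).
\label{eq:shears}
\end{equation}
The first two are shears and the third is linear with determinant one, so their composition preserves area. Lemma~\ref{lem:ball} gives $t^2d+s/t^2\ge2$. The infimum of the left side over $t$ is $2\sqrt{ds}$, so
\begin{equation}
ds\ge1.
\label{eq:product}
\end{equation}
For each $P\ge0$, the linear encoder $x=\sqrt P\,z$ attains equality. Indeed, $z$ and $y$ are then jointly Gaussian, so $1-d=\E[zy]^2/\E[y^2]=P/(P+\sigma_w^2)=1-1/s$.

\emph{Step 3: AM--GM.} If $\theta\le1$, the right side of \eqref{eq:scalarcost} is at least
\[
s+d-2\ge2\sqrt{ds}-2\ge0.
\]
Silence attains the value zero. Conversely, that value forces $s=d=1$ and hence $P=0$.

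If $\theta>1$, the encoder minimizes
\[
\theta d+s\ge2\sqrt{\theta ds}\ge2\sqrt\theta.
\]
Equality holds throughout exactly when $s=\sqrt\theta$ and $d=1/\sqrt\theta$. The linear encoder of power $\sigma_w^2(\sqrt\theta-1)=P^*$ has these values, so it is an SE and every SE shares them. Since $d<1$, every SE is informative.
\hfill$\qed$
\end{pf}

\begin{rem}[Free power]
If $\rho=0$, $\sigma_w^2>0$ and $a>1/2$, there is no SE. The encoder then minimizes $d$, which linear encoders make arbitrarily small. But $d=0$ is impossible, since the preimage of a line under \eqref{eq:shears} has area zero.
\end{rem}

\begin{rem}[Relation to the entropy proof]
The proof of $\E[(z-v)^2]\,\E[\bar y^2]\ge1$ uses only that $z$ and $\bar w$ have unit variances and a joint density that is a nonincreasing function of the radius. It applies, for instance, to the uniform law on a disc. There the source and noise are dependent, and the usual capacity argument does not apply.
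\end{rem}

\subsection{Multidimensional Signaling}
The same two shears prove Proposition~15 of \citet{munif2026}. Put $\kappa=n^2(|\Sigma_m||\Sigma_w|)^{1/n}$ and $\tau=\tr(\Sigma_w)$.

\begin{prop}[Distortion--power bound]
\label{prop:trace}
If $\Sigma_w\succ O$, every encoder of finite power satisfies $D(P+\tau)\ge\kappa$. Equivalently, $\tr(\Sigma_u)\le\tr(\Sigma_m)-\kappa/(P+\tau)$.
\end{prop}

\begin{pf}
Write $(\bm m,\bm w)=\diag(\Sigma_m^{1/2},\Sigma_w^{1/2})\bm\xi$ with $\bm\xi\sim\N(\bm 0,I_{2n})$. This linear map has determinant $c^{2n}$, where $c=(|\Sigma_m||\Sigma_w|)^{1/(4n)}$. Follow it by the shears
\[
(\bm m,\bm w)\mapsto(\bm m,\bm y)\mapsto(\bm m-\bm u,\bm y),
\]
and then multiply the two blocks by $t/c$ and $1/(tc)$. The composition preserves volume, so Lemma~\ref{lem:ball} gives $t^2D+(P+\tau)/t^2\ge2nc^2$. Take the infimum over $t>0$ and square.
\hfill$\qed$
\end{pf}

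Recall that $\beta_1$ is the least eigenvalue of $B$.

\begin{thm}[Exact threshold for silence]
\label{thm:vector}
Let $A$ be arbitrary, let $\rho>0$, and let $\Sigma_w\succ O$ have least eigenvalue $\lambda$.
\begin{enumerate}
\item If $\rho\ge-\beta_1/\lambda$, silence is the unique SE.
\item If $\rho<-\beta_1/\lambda$, some linear encoder of rank one costs strictly less than silence, and any SE that exists is informative.
\end{enumerate}
\end{thm}

\begin{pf}
For the first part, let $0<P<\infty$ and put $p=\E\|\Sigma_w^{-1/2}\bm x\|^2$, so that $0<p\le P/\lambda$. Apply Proposition~\ref{prop:trace} to the source $\bm z$, signal $\Sigma_w^{-1/2}\bm x$ and noise $\Sigma_w^{-1/2}\bm w$. It gives $(n-\E\|\bm v\|^2)(n+p)\ge n^2$, so
\[
\E\|\bm v\|^2\le\frac{np}{n+p}<\frac P\lambda.
\]
Since every $\beta_i\ge-\rho\lambda$, formulas \eqref{eq:cost} and \eqref{eq:coord} yield $J-J_0\ge\rho(P-\lambda\E\|\bm v\|^2)>0$.

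For the second part, send $\bm x=\sqrt P\,z_1\bm h$, where $\bm h$ is a unit eigenvector of $\Sigma_w$ for $\lambda$. The part of $\bm y$ orthogonal to $\bm h$ is independent of $(\bm z,\bm h^\top\bm y)$. Hence $\E[v_1^2]=P/(P+\lambda)$ and $v_i=0$ for $i>1$, and
\begin{equation}
J-J_0=P\Big(\rho+\frac{\beta_1}{P+\lambda}\Big).
\label{eq:rankone}
\end{equation}
This is negative for small $P>0$, whereas $\bm u=\bm 0$ implies $J\ge J_0$.
\hfill$\qed$
\end{pf}

Theorem~16 of \citet{munif2026} and its corollary now follow.

\begin{cor}[Isotropic sensitivity]
\label{cor:iso}
Let $A=aI$, $\Sigma_w\succ O$ and $\rho>0$.
\begin{enumerate}
\item If $a\le1/2$, silence is the unique SE.
\item If $a>1/2$, then $J\ge J_0-(2a-1)\tr(\Sigma_m)+F(P)$, where $F(P)=(2a-1)\kappa/(P+\tau)+\rho P$. This lower bound is minimized at a positive power if and only if $\rho<(2a-1)\kappa/\tau^2$.
\item If $\Sigma_m=\sigma_m^2I$ and $\Sigma_w=\sigma_w^2I$, an informative SE exists if and only if $\rho<(2a-1)\sigma_m^2/\sigma_w^2$, and it can then be taken linear.
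\end{enumerate}
\end{cor}

\begin{pf}
In the first part $\beta_1\ge0$, so Theorem~\ref{thm:vector} applies. In the second, the bound follows from \eqref{eq:cost} and Proposition~\ref{prop:trace}. The function $F$ attains its minimum on $[0,\infty)$, and the criterion is read from
\[
F(P)-F(0)=P\Big(\rho-\frac{(2a-1)\kappa}{\tau(P+\tau)}\Big).
\]
In the third, put $d=D/(n\sigma_m^2)$ and $s=1+P/(n\sigma_w^2)$. Then \eqref{eq:scalarcost} holds with denominator $n\rho\sigma_w^2$. Proposition~\ref{prop:trace} gives $ds\ge1$, with equality whenever $\bm x$ is a scalar multiple of $\bm m$. Step~3 of the proof of Theorem~\ref{thm:scalar} therefore applies, with $nP^*$ in place of $P^*$.
\hfill$\qed$
\end{pf}

\section{Numerical Illustrations}
\label{sec:examples}
\textbf{Scalar Case.} Take $a=1$, $\sigma_m^2=1$ and $\sigma_w^2=\rho=1/2$. Then $\theta=4$ and $P^*=1/2$, and the linear SE has $\bar y=z+\bar w$ and $v=\bar y/2$. For $t=\sqrt2$, the map \eqref{eq:shears} is
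\[
(z,\bar w)\mapsto\tfrac1{\sqrt2}(z-\bar w,\;z+\bar w),
\]
a rotation by $45^\circ$. It carries every centered disc to itself, which explains why the ball comparison is tight.

\textbf{Multidimensional Case.} Take $n=2$, $A=\Sigma_w=I$ and $\Sigma_m=\diag(4,1)$. The criterion in the second part of Corollary~\ref{cor:iso} is $\rho<2$, while Theorem~\ref{thm:vector} shows that signaling pays exactly when $\rho<4$. At $\rho=3$ and $P=1/7$, for example, \eqref{eq:rankone} gives $J-J_0=-1/14$. The former criterion thus describes the lower bound only, and is not necessary for signaling to pay.

\section{Conclusion and Perspectives}
\label{sec:conclusion}
The scalar threshold and the equilibrium power both follow from the inequality $ds\ge1$, which holds because encoding and decoding preserve area. For vector channels with positive definite noise and a positive power price, the same argument decides when silence is optimal. Below that threshold, we have constructed a vector equilibrium only when $A$, $\Sigma_m$ and $\Sigma_w$ are multiples of the identity. The existence and form of optimal encoders in the remaining cases are not addressed here.

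\end{document}
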